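# SOLUTION SETS OF TYPICAL CONVEX FUNCTIONS AND THE MOSCO TOPOLOGY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be an infinite dimensional separable reflexive Banach space. Give the Mosco topology to the proper, lower semicontinuous, convex functions on $X$ and to its nonempty closed convex subsets. We ask which sets occur as solution sets of the linear perturbations of a typical function, in the sense of Baire category, or as exposed faces of a typical set. In $\ell_2$, a typical function or set realizes all nonempty bounded closed convex subsets of $\ell_2$ up to isometry, each for a dense set of perturbations. A given nonempty closed convex subset of $\ell_2$ is isometric to an exposed face of most sets if and only if it is an intersection of slabs and contains no line. In every $X$ as above, all nonempty compact metrizable convex sets occur up to affine homeomorphism. We also answer a question of Beer and Lucchetti in the negative: most closed convex subsets of $\ell_2\oplus_1\mathbb R$ are not Chebyshev, and every such $X$ has arbitrarily small renormings with the same property.

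*2020 Mathematics Subject Classification.* Primary 52A07, 49J45; Secondary 54E52, 41A65.

*Key words and phrases.* Convex function, Mosco convergence, Baire category, exposed face, subdifferential, metric projection, Chebyshev set.

## 1. Introduction

Let $\mathscr C(X)$ be the nonempty closed convex subsets of a Banach space $X$, and let $\Gamma(X)$ be the proper, lower semicontinuous, convex functions on $X$. Category theorems about these spaces usually assert uniqueness. Klee [9] showed that, for the Hausdorff metric, most compact convex subsets of a separable Banach space meet each supporting hyperplane in one point. Beer and Lucchetti [3] showed that, for the epi-distance topology, most members of $\Gamma(X)$ are well-posed, and most members of $\mathscr C(X)$ are Chebyshev when $X$ is reflexive. Later results of this kind in finite dimensions appear in [15].

When $X$ is separable and reflexive, the weaker topology $\tau_M$ of Mosco convergence [13] is also completely metrizable [1, 3], but its typical elements are less well understood. In infinite dimensions most functions are unbounded below [3, Theorem 4.9]. Most sets have a unique nearest point from most points of the space [1]. Whether most sets are Chebyshev was left open in [3, §5].

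A function that is unbounded below still has linear perturbations that attain their minima. This suggests the following question: *for a $\tau_M$-typical function $f$, what do the sets*

$$S(f,y)=\arg\min\,(f-y),\qquad y\in X^*,$$

*look like?* For the indicator function of a set, the nonempty sets $S(f,y)$ with $y$ nonzero are its exposed faces.

Individual convex sets and functions with many faces or solution sets have been constructed before. Every metrizable Choquet simplex is affinely homeomorphic to a face of the Poulsen simplex [11]. Grząślewicz [8] built a compact convex subset of $\mathbb R^{n+2}$ whose sections include all closed convex subsets of the unit ball of $\mathbb R^n$. Ma and Sun [12] recently prescribed the dimensions of the sets $S(f,y)$ and $S(f^*,x)$ for a convex function on $\mathbb R^n$. Outside convexity, there is a locally Lipschitz function on $\mathbb R^n$ having every convex body as a limiting subdifferential [5]. A weak topology can also make a universal object typical, as Eisner and Mátrai [6] found for Hilbert space contractions.

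We show that this happens for the Mosco topology. For most $f\in\Gamma(\ell_2)$, every nonempty bounded closed convex subset of $\ell_2$ is isometric to $S(f,y)$ for a dense set of $y$. The same holds for the exposed faces of most closed convex sets (Theorem 4.2). The exceptional set does not depend on the shape to be realized. For faces we find the exact range of the phenomenon: a given closed convex set occurs in most members of $\mathscr C(\ell_2)$ precisely when it is an intersection of slabs and contains no line (Theorem 4.4). In any infinite dimensional separable reflexive space, all nonempty compact metrizable convex sets occur up to affine homeomorphism (Theorem 4.1).

The method also settles the question about Chebyshev sets. Most closed convex subsets of $\ell_2\times\mathbb R$ are Chebyshev for the box norm, whereas most are not Chebyshev for the sum norm (Theorem 5.1). Moreover, every infinite dimensional separable reflexive space can be slightly renormed so that the metric projection onto a typical set takes every nonempty compact metrizable convex set as a value, up to affine homeomorphism (Theorem 5.2).

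Two ideas underlie the proofs. First, a piece of a convex set that is almost a face can be turned into a face by pushing it along a weakly null sequence, a change that $\tau_M$ barely detects. The use of fresh directions to create extreme points goes back to Poulsen [16], and the square root estimate involved is of the type in [4]. Such a face need not survive a further perturbation: a square is a limit of tetrahedra containing no parallelogram close to it. The second idea removes this obstacle. We write a polytope as a section of a simplex, and stretch the simplex in weakly null directions. The stretched simplices Mosco converge to the polytope, yet every set sufficiently near one of them contains an affine copy of the polytope.

## 2. Preliminaries

From now on, $X$ is an infinite dimensional separable reflexive real Banach space. We write $U$ and $\theta$ for the closed unit ball and the origin of the space at hand, and $f^*$ for the conjugate of $f$. A set $A\in\mathscr C(X)$ is identified with its indicator function, whose conjugate is the support function $\sigma_A$.

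The topology $\tau_M$ on $\mathscr C(X)$ is generated by the sets $\{A:A\cap V\ne\varnothing\}$ with $V$ norm open, and $(K^c)^+=\{A:A\cap K=\varnothing\}$ with $K$ weakly compact. It is carried over to $\Gamma(X)$ through epigraphs.

*The symbol $\mathscr X$ stands for either $\langle\Gamma(X),\tau_M\rangle$ or $\langle\mathscr C(X),\tau_M\rangle$.* Both spaces are separable and completely metrizable ([1, Theorem 4.3] and [3, §3]). "Most" means all outside a set of first category. In either space, $f_j\to f$ if and only if:

(M1) each $x$ is the strong limit of a sequence $\langle x_j\rangle$ with $f_j(x_j)\to f(x)$;

(M2) $f(x)\le\liminf f_j(x_j)$ whenever $x_j\to x$ weakly.

Conjugation is a homeomorphism of $\Gamma(X)$ onto $\Gamma(X^*)$ [14, 2]. Since

$$S(f,y)=\{x:f(x)+f^*(y)\le\langle x,y\rangle\}=\partial f^*(y),$$

condition (M2), applied to functions and to their conjugates, gives the following.

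(M3) If $f_j\to f$, $x_j\to x$ weakly, $y_j\to y$ strongly, and $f_j(x_j)+f_j^*(y_j)-\langle x_j,y_j\rangle\to0$, then $x\in S(f,y)$.

For a nonempty finite set $F\subset X\times\mathbb R$, let $[F]$ be the function with epigraph $\operatorname{conv}F+\{\theta\}\times[0,\infty)$. If finite sets $F_j$ increase to a dense subset of $\operatorname{epi}f$, then $[F_j]\to f$. Thus each finite subset of $\operatorname{epi}f$ can be enlarged to a finite $F\subset\operatorname{epi}f$ with $[F]$ in a prescribed neighborhood of $f$. When $\mathscr X=\mathscr C(X)$ we use only points of height zero, so that $[F]$ is a polytope. In particular, polytopes are dense in $\mathscr C(X)$.

We will also use the following consequence of (M1) and (M2). If $A\in\mathscr C(X)$ is bounded, and finitely many sequences converge weakly to points of $A$, then the convex hull of $A$ and their $m$th terms converges to $A$.

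All our category arguments pass through the next lemma.

**Lemma 2.1.** *Let $\{\mathscr O_i\}$ be a countable family of subsets of a topological space. Then most points $f$ of the space have this property: for each $i$, if $f\in\operatorname{cl}\operatorname{int}\mathscr O_i$, then $f\in\mathscr O_i$.*

*Proof.* The boundary of each open set $\operatorname{int}\mathscr O_i$ is nowhere dense. □

A *rational ball* in a separable normed space is an open ball with rational radius and with center in a fixed countable dense set. Between any two concentric balls of different radii there lies a rational ball. Products carry the maximum norm unless we say otherwise.

**Lemma 2.2.** *For most $f\in\mathscr X$, the set $\operatorname{dom}f^*$ is dense in $X^*$.*

*Proof.* Fix a rational ball in $X^*$. The set of $f$ whose conjugate is finite somewhere in this ball is open, by (M1) for conjugates. It is dense because each $[F]^*$ is everywhere finite. □

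A *slab* is a set $\{x:\alpha\le\langle x,y\rangle\le\beta\}$, where $\alpha\le\beta$ are real. We call $C\in\mathscr C(\ell_2)$ *admissible* provided it is an intersection of slabs and contains no line. Every bounded member of $\mathscr C(\ell_2)$ is admissible.

Let $E_n$ be the span of the first $n$ standard basis vectors $e_1,\dots,e_n$ of $\ell_2$, with $E_0=\{\theta\}$. Let $\pi_n$ be the orthogonal projection onto $E_n$. Denote by $\mathscr K_n$ the countable family of polytopes in $E_n$ that have rational vertices and contain $\theta$ in their interior relative to $E_n$.

**Lemma 2.3.** *Let $C$ be admissible, with $\theta\in C$. After applying an orthogonal transformation to $C$, we can find $K_n\in\mathscr K_n$, $n\ge0$, such that*

$$\pi_nK_{n+1}\subset K_n\quad\text{for all }n,\qquad C=\{c\in\ell_2:\pi_nc\in K_n\text{ for all }n\}.\tag{2.1}$$

*If $C\subset\frac12U$, we can arrange that $K_n\subset U$ for all $n$.*

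*Proof.* Let $D$ be the linear space of functionals bounded on $C$. Since $C$ is an intersection of slabs containing $\theta$, it contains $D^\perp$. Since $C$ contains no line, $D$ is dense.

By Lindelöf's theorem, $C$ is an intersection of countably many slabs. Apply the Gram–Schmidt process to a countable dense subset of $D$ containing their normals. This gives an orthonormal basis in $D$ whose linear span contains those normals. We may assume that it is the standard basis.

The sets $C_n=\operatorname{cl}\pi_nC$ are now compact. Starting with $K_0=\{\theta\}$, choose $K_n\in\mathscr K_n$ with

$$C_n\subset\operatorname{int}K_n,\qquad K_n\subset C_n+2^{-n}U,\qquad\pi_{n-1}K_n\subset K_{n-1}.$$

This is possible because $\pi_{n-1}C_n\subset C_{n-1}\subset\operatorname{int}K_{n-1}$. Suppose $\pi_nc\in K_n$ for all $n$. Then $\pi_jc\in C_j+2^{-n}U$ whenever $n\ge j$, so $\pi_jc\in C_j$ for all $j$. Hence $c$ lies in each of the chosen slabs, and $c\in C$. The remaining assertions are clear from the choice of $K_n$. □

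## 3. Some tool theorems for Mosco convergence

In this section we show that, for a typical function, an approximately flat polytope can always be improved. Fix dense sequences $\langle d_i\rangle$ and $\langle d_i^*\rangle$ in the unit balls of $X$ and $X^*$. Weak convergence of operators will mean pointwise weak convergence. We begin with a standard fact.

**Lemma 3.1.** *Let $Y\subset X$ be a finite dimensional subspace, and let $G\subset X^*$ be finite. There is a closed subspace $Z$ of finite codimension, annihilated by $G$, such that*

$$\|u\|\le2\|u+z\|\qquad(u\in Y,\ z\in Z).$$

*For each unit vector $z\in Z$ there is $z^*\in X^*$, vanishing on $Y$, with $\langle z,z^*\rangle=1$ and $\|z^*\|\le3$.*

*Proof.* Choose a finite set $G'$ of norm one functionals such that $\|u\|\le2\max_{y\in G'}|\langle u,y\rangle|$ on $Y$. Let $Z$ be the common kernel of $G\cup G'$. For a unit vector $z\in Z$ and $u\in Y$, we have $1\le\|u+z\|+\|u\|\le3\|u+z\|$. Now apply the Hahn–Banach theorem. □

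A *frame* is an element $w=(a,L,y)$ of the separable Banach space

$$W_n=X\times\mathscr L(E_n,X)\times X^*.$$

For $f\in\mathscr X$ and $K\in\mathscr K_n$, its *defect* is

$$\Delta(f,K,w)=\|L^*y\|+\Big(\sup_{k\in K}f(a+Lk)+f^*(y)-\langle a,y\rangle\Big).$$

Both summands are nonnegative, because $\theta\in K$. A small defect says that the points of $a+LK$ almost minimize $f-y$.

We also need to express that there are almost no other minimizers. For $n\ge1$, put

$$N_n=\{x:|\langle x,d_i^*\rangle|<1/n\text{ for }i\le n\},$$

$$V(K,w)=\{x:\text{for some }k\in K,\ \ x-a-Lk\in N_n\ \text{ and }\ \|Lk\|<2\|x-a\|+1\}.$$

We call $w\in W_n$ *stable* for $(g,K)$ provided:

(S1) $L$ is injective, and $S(g,y)\cap nU\subset V(K,w)$;

(S2) whenever $h_j\to g$ in $\mathscr X$, there are frames $w^j\to w$ with $\Delta(h_j,K,w^j)\to0$.

The next lemma contains the main construction.

**Lemma 3.2.** *Let $n\ge1$, $K\in\mathscr K_n$, $f\in\mathscr X$ and $\gamma>0$. Let $w=(a,L,y)$ satisfy $\Delta(f,K,w)<\gamma^2$. Let $J_m\in\mathscr L(E_n,X)$ converge weakly to zero, with $J_m^*y=\theta$. Then for each open neighborhood $\mathscr U$ of $f$, there are $g_m\in\mathscr X$ and frames $w_m=(a_m,L_m,y_m)$ such that:*

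(i) *$\|w_m-(a,L+J_m,y)\|\le3\gamma$;*

(ii) *$a_m\to a$, $L_m\to L$ and $y_m\to y$ weakly, while $L_m^*y_m=\theta$ and $\langle a_m-a,y_m\rangle=\gamma^2$;*

(iii) *for all large $m$, $g_m\in\mathscr U$ and $w_m$ is stable for $(g_m,K)$.*

*Proof.* Let $\alpha=\sup_{k\in K}f(a+Lk)$. This is finite, and it is zero when $\mathscr X=\mathscr C(X)$. Choose a finite $F\subset\operatorname{epi}f$ that contains $(a+Lk,\alpha)$ for each vertex $k$ of $K$, and such that $g=[F]\in\mathscr U$.

*The frames.* By Lemma 3.1, there are unit vectors $z_m$ annihilated by $y,d_1^*,\dots,d_m^*$, and functionals $z_m^*$ with $\|z_m^*\|\le3$ and $\langle z_m,z_m^*\rangle=1$. We can require $z_m^*$ to vanish on $\operatorname{dom}g$, on the range of $L+J_m$, and at $d_1,\dots,d_m$. Both sequences are then weakly null. Put

$$a_m=a+\gamma z_m,\qquad y_m=y+\gamma z_m^*.$$

The operator

$$v\mapsto(L+J_m)v-\gamma^{-1}\langle Lv,y\rangle z_m$$

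takes its values in $\ker y_m$. It lies within $\gamma$ of $L+J_m$, because $\|L^*y\|<\gamma^2$. As $\ker y_m$ is infinite dimensional, there is an injective $L_m:E_n\to\ker y_m$ within $\gamma/m$ of this operator. Now (i) and (ii) hold. Since $a\in\operatorname{dom}g$, we also have $\langle a_m,y_m\rangle=\langle a,y\rangle+\gamma^2$.

*The functions.* Every polytope is a section of a simplex [7, §5.1]. Indeed, the affine inequalities $\lambda_i\ge0$ defining the facets of $K$ can be scaled so that $\sum\lambda_i\equiv1$, and $v\mapsto(\lambda_i(v))$ then identifies $K$ with a section of a standard simplex. Thus for some $r\ge0$ there is a full dimensional simplex $\Sigma\subset E_n\times\mathbb R^r$ with

$$K=\{v:(v,\theta)\in\Sigma\}.$$

Apply Lemma 3.1 to the range of $L_m$ and to $\{y_m,d_1^*,\dots,d_m^*\}$. Choose a linear map $M_m$ from $\mathbb R^r$ into the resulting subspace such that $\|M_mu\|\ge m\|u\|$. Define

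$$T_m(v,u)=a_m+L_mv+M_mu,\qquad g_m=\big[F\cup(T_m(\operatorname{ext}\Sigma)\times\{\alpha\})\big].$$

In both of our cases, $g_m\in\mathscr X$.

*Convergence of $g_m$ to $g$.* Since $g_m\le g$, it suffices to verify (M2). Suppose that, along a subsequence, $x_m\to x$ weakly and $g_m(x_m)\to\beta<\infty$. Write

$$(x_m,g_m(x_m))=(1-s_m)p_m+s_m(T_m(v_m,u_m),\alpha),$$

with $p_m\in\operatorname{conv}F$, $s_m\in[0,1]$ and $(v_m,u_m)\in\Sigma$. We may assume that these converge to $p$, $s$ and $(v,u)$.

The vectors $s_mM_mu_m$ are bounded, since all other terms in the identity are. They are therefore weakly null, and $s\|u\|=0$. Hence

$$(x,\beta)=(1-s)p+s(a+Lv,\alpha),$$

where either $s=0$ or $v\in K$. In both cases $(x,\beta)\in\operatorname{conv}F$, so $g(x)\le\beta$. Thus $g_m\to g$, and $g_m\in\mathscr U$ eventually.

*Condition* (S1). Consider the functional $(x,\beta)\mapsto\beta-\langle x,y_m\rangle$. On $F$ it equals $\beta-\langle x,y\rangle$, which is at least $-f^*(y)$. On $T_m\Sigma\times\{\alpha\}$ it has the constant value $\alpha-\langle a,y\rangle-\gamma^2$, which is less than $-f^*(y)$. Consequently,

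$$S(g_m,y_m)=T_m\Sigma,\qquad g_m^*(y_m)=\langle a_m,y_m\rangle-\alpha.\tag{3.1}$$

Let $x=T_m(v,u)\in nU$, with $(v,u)\in\Sigma$. Then $m\|u\|$ is bounded by a constant independent of $m$ and $x$. By compactness of $\Sigma$, there is $k\in K$ with $\|v-k\|\le\varepsilon_m$, where $\varepsilon_m\to0$ does not depend on $x$. We have

$$x-a_m-L_mk=L_m(v-k)+M_mu,\qquad\|L_mk\|\le2\|x-a_m\|+\varepsilon_m\|L_m\|.$$

The operators $L_m$ are uniformly bounded, and $d_1^*,\dots,d_m^*$ annihilate $M_mu$. So for large $m$, every such $x$ lies in $V(K,w_m)$.

*Condition* (S2). Fix $m$, and let $h_j\to g_m$. Apply (M1) at the image under $T_m$ of each vertex of $\Sigma$. Because $\Sigma$ is a simplex, the approximating points determine affine maps $T^j\to T_m$. By convexity,

$$\limsup_j\ \sup_\Sigma\, h_j\circ T^j\le\alpha.$$

Also choose $y^j\to y_m$ with $h_j^*(y^j)\to g_m^*(y_m)$. Write $T^j(v,\theta)=a^j+L^jv$. The frames $w^j=(a^j,L^j,y^j)$ converge to $w_m$. Their defects $\Delta(h_j,K,w^j)$ tend to zero, by (3.1) and $L_m^*y_m=\theta$. □

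For $n\ge1$ and $\gamma>0$, we call $w=(a,L,y)\in W_n$ *$\gamma$-good* for $(f,K)$ provided:

(G1) $\Delta(f,K,w)<\gamma^2$;

(G2) $\|Lv\|\ge n\gamma\|v\|$ for all $v\in E_n$;

(G3) $S(f,y')\cap nU\subset V(K,w)$ whenever $\|y'-y\|\le8\gamma$.

**Lemma 3.3.** *Suppose $w$ satisfies* (S1) *for $(g,K)$. Let $h_j\to g$, $w^j\to w$ and $0<\gamma_j\to0$, with $\Delta(h_j,K,w^j)<\gamma_j^2$ eventually. Then $w^j$ is $\gamma_j$-good for $(h_j,K)$ for all large $j$.*

*Proof.* Write $w=(a,L,y)$ and $w^j=(a^j,L^j,y^j)$. Condition (G2) holds eventually because $L$ is injective.

If (G3) fails along a subsequence, there are $y_j'\to y$ and $x_j\in S(h_j,y_j')\cap nU$ with $x_j\notin V(K,w^j)$. We may assume that $x_j\to x$ weakly. By (M3), $x\in S(g,y)\cap nU$, so some $k\in K$ witnesses $x\in V(K,w)$. The set $N_n$ is weakly open, $L^jk\to Lk$, and $\|x-a\|\le\liminf\|x_j-a^j\|$. Hence the same $k$ witnesses $x_j\in V(K,w^j)$ for large $j$, a contradiction. □

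**Theorem 3.4.** *For each $n\ge1$, let $\mathscr B_n$ be a countable family of open subsets of $W_n$. Then most $f\in\mathscr X$ have the following property.*

*Let $K$, $w=(a,L,y)$, $\gamma$ and $\langle J_m\rangle$ satisfy the hypotheses of Lemma 3.2. Suppose $\Omega\in\mathscr B_n$ contains the closed ball of radius $3\gamma$ about $(a,L+J_m,y)$ for every $m$. Then for each $\delta>0$, $\Omega$ contains a frame that is $\gamma'$-good for $(f,K)$ for some $\gamma'<\delta$.*

*Proof.* For $K\in\mathscr K_n$, $\Omega\in\mathscr B_n$ and rational $\delta>0$, let $\mathscr O(K,\Omega,\delta)$ be the set of $f$ for which $\Omega$ contains such a frame. By Lemma 2.1, it suffices to show that the hypotheses imply $f\in\operatorname{cl}\operatorname{int}\mathscr O(K,\Omega,\delta)$.

By Lemma 3.2, each neighborhood of $f$ contains a function $g_m$ having a stable frame in $\Omega$. By (S2) and Lemma 3.3, every sequence converging to this function is eventually in $\mathscr O(K,\Omega,\delta)$. As $\mathscr X$ is metrizable, $g_m$ is an interior point of that set. □

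The last lemma of this section identifies the limit of a sequence of good frames.

**Lemma 3.5.** *Let $C$ and $\langle K_n\rangle$ satisfy* (2.1). *For $n\ge1$, let $(a_n,L_n,y_n)$ be $\gamma_n$-good for $(f,K_n)$, where $\gamma_n\to0$. Suppose $a\in X$, $L\in\mathscr L(\ell_2,X)$ and $y\in X^*$ satisfy*

$$a_n\to a,\qquad\|L|_{E_n}-L_n\|\to0,\qquad\|y-y_n\|\le8\gamma_n.$$

*If $\bigcup K_n$ is bounded, or if $L$ is an isometric embedding, then $S(f,y)=a+LC$.*

*Proof.* For $c\in C$, the points $x_n=a_n+L_n\pi_nc$ converge to $a+Lc$. By (G1),

$$0\le f(x_n)+f^*(y_n)-\langle x_n,y_n\rangle\le\gamma_n^2(1+\|c\|).$$

Hence $a+Lc\in S(f,y)$, by (M3).

Conversely, let $x\in S(f,y)$. By (G3), for large $n$ there are $k_n\in K_n$ with

$$x-a_n-L_nk_n\in N_n,\qquad\|L_nk_n\|<2\|x-a_n\|+1.$$

Under either hypothesis, $\langle k_n\rangle$ is bounded. Let $c$ be the weak limit of a subsequence. Since $\pi_jk_n\in K_j$ for $n\ge j$, (2.1) gives $c\in C$. Along the subsequence, $L_nk_n\to Lc$ weakly. Thus every $d_i^*$ annihilates $x-a-Lc$, and $x=a+Lc$. □

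## 4. Solution sets of convex functions

We first treat a general space. By a *compact metrizable convex set* we mean a nonempty such subset of a Hausdorff locally convex space. Subsets of $X$ carry the norm topology.

**Theorem 4.1.** *Let $X$ be an infinite dimensional separable reflexive Banach space. Most $f\in\langle\Gamma(X),\tau_M\rangle$, and most $f\in\langle\mathscr C(X),\tau_M\rangle$, have the following property. For every compact metrizable convex set $C$, the set*

$$\{y\in X^*:S(f,y)\text{ is affinely homeomorphic to }C\}$$

*is dense in $X^*$.*

*Proof.* Let $\mathscr B_n$ consist of the rational balls of $W_n$. Fix $f$ satisfying the conclusions of Lemma 2.2 and Theorem 3.4.

Countably many continuous linear functionals separate the points of $C$. Suitably scaled, they embed $C$ affinely and homeomorphically in $\ell_2$. So we may assume that $C$ is a compact subset of $\ell_2$ with $\theta\in C\subset\frac12U$, and that (2.1) holds with $K_n\subset U$.

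Fix $y_0\in\operatorname{dom}f^*$ and $\gamma_0>0$. By the definition of $f^*$, there is $a_0$ such that $w_0=(a_0,0,y_0)$ satisfies $\Delta(f,K_0,w_0)<\gamma_0^2$.

Suppose $w_n=(a_n,L_n,y_n)$ satisfies $\Delta(f,K_n,w_n)<\gamma_n^2$. Regard $L_n\pi_n$ as an operator on $E_{n+1}$. Since $\pi_nK_{n+1}\subset K_n$, we have

$$\Delta(f,K_{n+1},(a_n,L_n\pi_n,y_n))<\gamma_n^2.\tag{4.1}$$

Theorem 3.4, with $J_m=0$, provides a frame $w_{n+1}$ that is $\gamma_{n+1}$-good for $(f,K_{n+1})$, where

$$\|w_{n+1}-(a_n,L_n\pi_n,y_n)\|\le4\gamma_n,\qquad\gamma_{n+1}\le\gamma_n/2.\tag{4.2}$$

The triples $(a_n,L_n\pi_n,y_n)$ therefore converge in $X\times\mathscr L(\ell_2,X)\times X^*$. Their limit $(a,L,y)$ lies within $8\gamma_n$ of the $n$th triple. By Lemma 3.5, $S(f,y)=a+LC$. For $v\ne\theta$, condition (G2) gives

$$\|Lv\|\ge\gamma_n\big(n\|\pi_nv\|-8\|v\|\big)>0$$

when $n$ is large. Hence $L$ is injective, and it is a homeomorphism on the compact set $C$. Finally, $\|y-y_0\|\le8\gamma_0$, which proves density. □

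In Hilbert space, the operators $J_m$ allow us to control distances exactly.

**Theorem 4.2.** *Most $f\in\langle\Gamma(\ell_2),\tau_M\rangle$, and most $f\in\langle\mathscr C(\ell_2),\tau_M\rangle$, have the following property. For every admissible set $C$, and in particular for every bounded $C\in\mathscr C(\ell_2)$, there is a dense set of $y\in\ell_2$ for which $S(f,y)$ is the image of $C$ under an affine isometry of $\ell_2$ into itself.*

*Proof.* For $L\in\mathscr L(E_n,\ell_2)$, consider the open condition

$$1-4^{-n}<\|Lv\|<1-4^{-n-1}\quad\text{for all unit vectors }v\in E_n.\tag{$H_n$}$$

Let $\mathscr B_{n+1}$ consist of the sets

$$\{(a,L,y)\in W_{n+1}:(a,y)\in\Omega_1,\ L|_{E_n}\in\Omega_2,\ L\text{ satisfies }(H_{n+1})\},$$

where $\Omega_1\subset\ell_2\times\ell_2$ and $\Omega_2\subset\mathscr L(E_n,\ell_2)$ are rational balls. Fix $f$ satisfying the conclusions of Lemma 2.2 and Theorem 3.4.

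After a translation and an orthogonal transformation, $C$ has the form (2.1). Take $y_0\in\operatorname{dom}f^*$ and $0<\gamma_0\le4^{-3}$, and choose $w_0$ as in the preceding proof. Condition $(H_0)$ is vacuous.

Suppose that $w_n=(a_n,L_n,y_n)$ satisfies $\Delta(f,K_n,w_n)<\gamma_n^2$ and $(H_n)$, and that $\gamma_n\le4^{-n-3}$. Let $t$ be the midpoint of the interval $(1-4^{-n-1},1-4^{-n-2})$. The half-length of this interval exceeds $3\gamma_n$.

The operator $G=L_n\pi_n$ on $E_{n+1}$ has norm less than $t$. Choose linear isometries $R_m:E_{n+1}\to\ell_2$ whose ranges are orthogonal to $y_n,e_1,\dots,e_m$ and to the range of $G$. As in the usual dilation of a contraction, put

$$J_m=R_m(t^2I-G^*G)^{1/2}.$$

Then $J_m\to0$ weakly, $J_m^*y_n=\theta$, and $\|(G+J_m)v\|=t\|v\|$ on $E_{n+1}$. For unit vectors $v\in E_n$,

$$\|J_mv\|^2=t^2-\|L_nv\|^2\le2\cdot4^{-n}.$$

It follows that each operator within $3\gamma_n$ of $G+J_m$ satisfies $(H_{n+1})$, and that its restriction to $E_n$ lies within $2^{1-n}$ of $L_n$.

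By (4.1) and Theorem 3.4, there is a frame $w_{n+1}$ that satisfies $(H_{n+1})$ and is $\gamma_{n+1}$-good for $(f,K_{n+1})$, where $\gamma_{n+1}\le\gamma_n/4$ and

$$\|a_{n+1}-a_n\|\le4\gamma_n,\qquad\|y_{n+1}-y_n\|\le4\gamma_n,\qquad\|L_{n+1}|_{E_n}-L_n\|\le2^{2-n}.$$

Thus $a_n\to a$ and $y_n\to y$ for some $a$ and $y$, with $\|y-y_n\|\le8\gamma_n$. The operators $L_n$ converge pointwise on $\bigcup E_j$. By $(H_n)$, their limit extends to a linear isometric embedding $L$ of $\ell_2$, and $\|L|_{E_n}-L_n\|\le2^{3-n}$. Lemma 3.5 yields $S(f,y)=a+LC$. Since $\|y-y_0\|\le8\gamma_0$, such $y$ are dense. □

Conjugation is a homeomorphism, and $\partial f(x)=S(f^*,x)$. The two theorems therefore have a dual form.

**Corollary 4.3.** *Let $X$ be an infinite dimensional separable reflexive Banach space. For most $f\in\langle\Gamma(X),\tau_M\rangle$, every compact metrizable convex set is affinely homeomorphic to $\partial f(x)$ for a dense set of $x\in X$. For most $f\in\langle\Gamma(\ell_2),\tau_M\rangle$, every admissible set is isometric to $\partial f(x)$ for a dense set of $x\in\ell_2$.*

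For exposed faces, admissibility is exactly the right hypothesis.

**Theorem 4.4.** *Let $C\in\mathscr C(\ell_2)$. If $C$ is an intersection of slabs and contains no line, then most $A\in\langle\mathscr C(\ell_2),\tau_M\rangle$ have an exposed face isometric to $C$. Otherwise, most $A$ have no such face.*

*Proof.* The first assertion follows from Theorem 4.2. For the second, assume $\theta\in C$, and let $Z$ be the closed span of $C$. After a translation, an isometry of $C$ into $\ell_2$ preserves inner products. It therefore extends to an affine isometric embedding of $Z$.

For a positive integer $\rho$, let $\mathscr T_\rho$ be the set of affine maps $T=a+L:Z\to\ell_2$ with $\|a\|\le\rho$ and $\|L\|\le1$. It is sequentially compact for pointwise weak convergence. If $T_j\to T$ in this sense, $A_j\to A$, and $T_jC\subset A_j$, then $TC\subset A$. Below, $D$ ranges over the closures of rational balls in $\ell_2$.

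Suppose first that $C$ contains a line with direction $v\ne\theta$. When $\theta\notin D$, the set

$$\{A:\text{some }T=a+L\in\mathscr T_\rho\text{ satisfies }TC\subset A\text{ and }Lv\in D\}$$

is closed and has no bounded member. Hence it is nowhere dense. These countably many sets include every $A$ that contains an isometric copy of $C$.

Suppose next that some $c\notin C$ lies in every slab containing $C$. Then $c\in Z$. The set

$$\mathscr F(\rho,D)=\{A:\text{some }T\in\mathscr T_\rho\text{ satisfies }TC\subset A\text{ and }Tc\in D\}$$

is closed. If $A$ is bounded and $TC\subset A$, then each affine function $\langle T(\cdot),y\rangle$ is bounded on $C$. By the choice of $c$, we get $\langle Tc,y\rangle\le\sigma_A(y)$ for all $y$, so $Tc\in A$. Thus $\mathscr F(\rho,D)\cap(D^c)^+$ has no bounded member, and its interior is empty. Being the intersection of a closed set and an open set, it is nowhere dense.

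Now let $TC=S(A,y)$, where $T$ is an affine isometric embedding of $Z$. Then $y$ is constant on $TZ$, while $Tc\notin TC$. It follows that $Tc\notin A$. Hence $A$ belongs to one of the sets $\mathscr F(\rho,D)\cap(D^c)^+$. □

**Example.** The unbounded cube $C=\{x\in\ell_2:|x_i|\le1\text{ for all }i\}$ is admissible, so it is isometric to an exposed face of most sets. Its half $C'=\{x\in C:\sum x_i/i\le0\}$ is not admissible. Indeed, a functional bounded on $C'$ is bounded on $C=C'\cup(-C')$, and so belongs to $\ell_1$. Since $\sum1/i$ diverges, $e_1$ can be moved into $C'$ by changing finitely many arbitrarily remote coordinates. Thus $e_1$ lies in every slab containing $C'$, although $e_1\notin C'$.

## 5. Applications to metric projections

Write $P(x,A)$ for the set of points of $A$ nearest to $x$. In a reflexive space it is nonempty for each $A\in\mathscr C(X)$, and $A$ is *Chebyshev* if it is always a singleton. For a rotund norm every such $A$ is Chebyshev. Beer and Lucchetti [3, after Theorem 5.1] asked whether $\tau_M$-most sets are Chebyshev in an arbitrary separable reflexive space. The topology $\tau_M$ is unchanged by equivalent renorming, but the answer depends on the norm, even among nonrotund norms.

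**Theorem 5.1.** *Let $X=\ell_2\times\mathbb R$.*

(a) *For the box norm $\max\{\|x'\|,|t|\}$, most elements of $\langle\mathscr C(X),\tau_M\rangle$ are Chebyshev.*

(b) *For the sum norm $\|x'\|+|t|$, most elements of $\langle\mathscr C(X),\tau_M\rangle$ are not Chebyshev.*

*Proof.* Write each $x\in X$ as $(x',t(x))$.

(a) Suppose $P(x,A)$ contains two distinct points. Separate $A$ from the ball $x+d(x,A)U$ by a nonzero functional $(y',s)$. If $y'\ne\theta$, the two points have the same first coordinate, so $A$ contains a nondegenerate vertical segment. If $y'=\theta$, then $t$ or $-t$ is bounded above on $A$. Thus for some positive integer $\rho$, $A$ belongs to one of the closed sets

$$\{A:p+(\theta,1/\rho)\in A\text{ for some }p\in A\cap\rho U\},\qquad\{A:\pm t\le\rho\text{ on }A\}.$$

The first has empty interior, because the vertices of a polytope can be perturbed to have affinely independent first coordinates. The others have empty interior because, for every polytope $A$,

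$$\operatorname{conv}(A\cup\{(m^2e_m,\pm m)\})\to A.$$

To see this, note that in a bounded sequence of points of these hulls, the added vertex has weight $O(m^{-2})$. Its contribution is therefore weakly null.

(b) Put

$$\Lambda=\{v:\|v'\|\le t(v)\},\qquad Q(v)=t(v)^2-\|v'\|^2.$$

For $\beta>0$, the set $\{v\in\Lambda:Q(v)\ge\beta\}$ is the epigraph of the strictly convex function $(\beta+\|v'\|^2)^{1/2}$. Hence $Q$ is weakly upper semicontinuous on $\Lambda$, and a positive maximum of $Q$ over a convex subset of $\Lambda$ is attained only once.

Call $(p,v)$ a *probe* of $A$ if $p\in A$, the vector $v$ maximizes $Q$ over $(p-A)\cap\Lambda$, and $Q(v)>0$. We first show that probes of bounded sets persist.

(∗) *If $(p,v)$ is a probe of a bounded set $A$ and $A_j\to A$, then for large $j$ there are probes $(p_j,v_j)$ of $A_j$ with $p_j\to p$, $t(v_j)\to t(v)$ and $Q(v_j)\to Q(v)$.*

Choose $p_j,q_j\in A_j$ with $p_j\to p$ and $q_j\to p-v$. The convex sets $D_j=(p_j-A_j)\cap\Lambda$ contain $\theta$. Weak subsequential limits of their points lie in the bounded set $D=(p-A)\cap\Lambda$. Take $\rho>\sup_Dt$. By weak compactness, $D_j$ eventually has no point with $t=\rho$, so $t<\rho$ on $D_j$. Thus the $D_j$ are eventually uniformly bounded, and $Q$ attains its maximum on $D_j$ at some $v_j$.

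Since $p_j-q_j\to v\in\operatorname{int}\Lambda$, we have $\liminf Q(v_j)\ge Q(v)$. Upper semicontinuity and uniqueness of the maximizer now give $v_j\to v$ weakly and $Q(v_j)\to Q(v)$. This proves (∗).

Polytopes containing a nondegenerate vertical segment are dense, and each has a probe. By (∗), most sets have a probe.

Next we improve probes. For a rational ball $\Omega$, a rational open interval $I$ and a rational $\delta>0$, let $\mathscr O(\Omega,I,\delta)$ consist of the sets having a probe $(p,v)$ with $p\in\Omega$, $t(v)\in I$ and $Q(v)<\delta$. We claim that $A\in\operatorname{cl}\operatorname{int}\mathscr O(\Omega,I,\delta)$ whenever $A$ has a probe $(p,v)$ with

$$p+Q(v)^{1/2}U\subset\Omega,\qquad t(v)\in I.$$

In a given open neighborhood of $A$, choose a polytope $A_0\subset A$ containing $p$ and $p-v$. Choose $s>0$ with $0<Q(v)-s^2<\delta$. Let $\langle z_m\rangle$ be an orthonormal sequence orthogonal to the first coordinates of the points of $A_0$. Put $p_m=p+(sz_m,0)$ and $A_m=\operatorname{conv}(A_0\cup\{p_m\})$. Then $A_m\to A_0$. For $q\in A_0$,

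$$Q(p_m-q)=Q(p-q)-s^2,\qquad t(p_m-q)=t(p-q).$$

Every point of $p_m-A_m$ has the form $\lambda(p_m-q)$, with $0\le\lambda\le1$ and $q\in A_0$. Hence $(p_m,v+(sz_m,0))$ is a probe of $A_m$. By (∗), $A_m\in\operatorname{int}\mathscr O(\Omega,I,\delta)$, and the claim follows.

By Lemma 2.1 and induction, most $A$ have probes $(p_n,v_n)$, $n\ge1$, with

$$Q(v_n)<4^{-n},\qquad\|p_{n+1}-p_n\|\le2Q(v_n)^{1/2},$$

and with all $t(v_n)$ in one compact subinterval of $(0,\infty)$. Let $p=\lim p_n\in A$, and let $v$ be a weak cluster point of $\langle v_n\rangle$. Then $v\in\Lambda$, $p-v\in A$, and $r=t(v)>0$.

The set $A$ misses $p-\operatorname{int}\Lambda$, for a point $q$ of the intersection would give $\liminf Q(v_n)\ge Q(p-q)>0$. Let $x=p-(\theta,r)$. The open ball of radius $r$ about $x$ in the sum norm lies in $p-\operatorname{int}\Lambda$, so $d(x,A)\ge r$. On the other hand,

$$\|x-p\|=r,\qquad\|x-(p-v)\|=\|v'\|\le r.$$

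Thus $p$ and $p-v$ are distinct points of $P(x,A)$. □

If we are allowed to choose the norm, a much stronger failure occurs in every space under consideration.

**Theorem 5.2.** *Let $X$ be an infinite dimensional separable reflexive Banach space, and let $0<\varepsilon\le1$. There is an equivalent norm, with unit ball between $U$ and $(1+\varepsilon)U$, for which most $A\in\langle\mathscr C(X),\tau_M\rangle$ have the following property: every compact metrizable convex set is affinely homeomorphic to $P(x,A)$ for some $x\in X$.*

*Proof.* We construct matching faces of a typical set and a typical unit ball. Let $\mathscr N$ be the set of symmetric $B\in\mathscr C(X)$ with $U\subset B\subset(1+\varepsilon)U$. It is closed in $\mathscr C(X)$. By (M1), (M2) and weak compactness, $(B,y)\mapsto\sigma_B(y)$ is continuous on $\mathscr N\times X^*$.

For $B\in\mathscr N$, $K\in\mathscr K_n$, a frame $w=(a,L,y)$, a point $b\in X$ and $\gamma>0$, consider the conditions

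$$b-LK\subset B,\qquad\sigma_B(y)<\langle b,y\rangle+\gamma^2,\tag{5.1}$$

$$\|b\|+\|L\|+6\gamma\le1+\varepsilon,\qquad\|y\|+3\gamma\le\langle b,y\rangle.\tag{5.2}$$

Let $n\ge1$, let $\Omega$ be a rational ball in $W_n\times X$, and let $\delta>0$ be rational. Define $\mathscr O(K,\Omega,\delta)$ to be the set of $(A,B)\in\mathscr C(X)\times\mathscr N$ for which there are $(w,b)\in\Omega$ and $\gamma<\delta$ such that $w$ is $\gamma$-good for $(A,K)$ and (5.1) holds.

*Claim.* Suppose $K\subset U$, $\Delta(A,K,w)<\gamma^2$, and (5.1) and (5.2) hold. If $\Omega$ contains the closed ball of radius $3\gamma$ about $(w,b)$, then $(A,B)\in\operatorname{cl}\operatorname{int}\mathscr O(K,\Omega,\delta)$ for every $\delta$.

Let $\mathscr U\times\mathscr V$ be an open neighborhood of $(A,B)$. Lemma 3.2, with $J_m=0$, gives sets $A_m$ and frames $w_m=(a_m,L_m,y_m)$. Choose a symmetric polytope $\Pi$ with $b-LK\subset\Pi\subset B$, so large that $B'=\operatorname{conv}(U\cup\Pi)\in\mathscr V$. Put

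$$b_m=b+a_m-a,\qquad B_m=\operatorname{conv}\big(B'\cup(b_m-L_mK)\cup(L_mK-b_m)\big).$$

Then $(w_m,b_m)\in\Omega$, and $B_m\in\mathscr N$ by (5.2). Also $B_m\to B'$, because the added vertices converge weakly to points of $\Pi$. By Lemma 3.2, (5.1) and (5.2),

$$\langle b_m,y_m\rangle\to\langle b,y\rangle+\gamma^2,\qquad\sigma_\Pi(y_m)\to\sigma_\Pi(y)<\langle b,y\rangle+\gamma^2,\qquad\|y_m\|\le\langle b,y\rangle.$$

Since $L_m^*y_m=\theta$, it follows that $\sigma_{B_m}(y_m)=\langle b_m,y_m\rangle$ for large $m$. Fix such an $m$ for which $(A_m,B_m)\in\mathscr U\times\mathscr V$ and $w_m$ is stable for $(A_m,K)$.

Let $(A^j,B^j)\to(A_m,B_m)$. By (S2), there are frames $w^j=(a^j,L^j,y^j)\to w_m$ with $\Delta(A^j,K,w^j)\to0$. By (M1), there are positive $\eta_j\to0$ with

$$b_m-L^jK\subset B^j+\eta_jU\subset(1+\eta_j)B^j.$$

Put $b^j=b_m/(1+\eta_j)$, and replace $L^j$ by $L^j/(1+\eta_j)$. This does not increase the defect, since $\theta\in K$. Now $b^j-L^jK\subset B^j$ and $\sigma_{B^j}(y^j)-\langle b^j,y^j\rangle\to0$. By Lemma 3.3, $(A^j,B^j)\in\mathscr O(K,\Omega,\delta)$ eventually. So $(A_m,B_m)$ is an interior point of this set, which proves the claim.

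Put $\gamma_0=\varepsilon/100$. Let $\mathscr G$ be the set of $B\in\mathscr N$ for which some $b_0\in B$ and some unit functional $y_0$ satisfy

$$\|b_0\|<1+60\gamma_0,\qquad\langle b_0,y_0\rangle>1+40\gamma_0,\qquad\sigma_B(y_0)<\langle b_0,y_0\rangle+\gamma_0^2.$$

This set is open in $\mathscr N$ and contains $(1+\varepsilon/2)U$. Most pairs $(A,B)\in\mathscr C(X)\times\mathscr G$ satisfy the conclusion of Lemma 2.1 for the sets $\mathscr O(K,\Omega,\delta)$, and have $\operatorname{dom}\sigma_A$ dense. Fix such a pair. Since $\operatorname{dom}\sigma_A$ is a dense cone and the inequalities are strict, we may take $y_0\in\operatorname{dom}\sigma_A$.

Let $C$, $K_n\subset U$ and $w_0$ be as in the proof of Theorem 4.1. Using the claim in place of Theorem 3.4, we obtain good frames $w_n$ satisfying (4.2). We also obtain points $b_n$ with $\|b_{n+1}-b_n\|\le4\gamma_n$ such that (5.1) holds at each stage.

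To justify the induction we must check (5.2). At stage $n$, the numbers $\|b_n-b_0\|$, $\|y_n-y_0\|$ and $\|L_n\|$ are at most $8\gamma_0$, and $\|b_n\|\le2$. Therefore

$$\|b_n\|+\|L_n\|+6\gamma_n\le1+82\gamma_0\le1+\varepsilon,$$

$$\|y_n\|+3\gamma_n\le1+11\gamma_0<1+16\gamma_0\le\langle b_n,y_n\rangle.$$

As in Theorem 4.1, the limits $a,L,y$ satisfy $S(A,y)=a+LC$, with $L$ injective. By (5.1), the limit $b$ of $\langle b_n\rangle$ satisfies $b-LC\subset B$ and $\sigma_B(y)=\langle b,y\rangle>0$.

Let $\|\cdot\|_B$ be the norm with unit ball $B$, and put $x=a+b$. For $p\in A$,

$$\sigma_B(y)\|x-p\|_B\ge\langle x-p,y\rangle=\sigma_B(y)+\sigma_A(y)-\langle p,y\rangle.$$

Hence $\|x-p\|_B\ge1$, with strict inequality unless $p\in S(A,y)$. For $p=a+Lc$ with $c\in C$, we have $x-p=b-Lc\in B$. Thus $P(x,A)=a+LC$ for the norm $\|\cdot\|_B$.

We have shown that most pairs in $\mathscr C(X)\times\mathscr G$ have the required property. Both factors are separable and completely metrizable. By the Kuratowski–Ulam theorem [10, p. 247], for most $B\in\mathscr G$ the property holds for most $A$. Any such $B$ gives the desired norm. □
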